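# The Size of Slack-Rescaled SVM Formulations for Sequences and Parse Trees

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A structured support vector machine has one margin constraint for every possible output of every training instance. For sequences and trees there are exponentially many, but auxiliary variables can replace them by a small equivalent system. When the cost rescales the margin, this system is no larger than the dynamic program used for prediction (Taskar et al., 2003, 2004).

Altun, Hofmann and Tsochantaridis (2007) advocate rescaling the slack instead. They observe that dynamic programming again yields polynomially many constraints, and they propose recursions intended to cost only a constant factor more than prediction. Later exact algorithms add an error counter to the dynamic program, which takes $O(q^2l^2)$ operations for $l$ positions and $q$ labels (Bauer et al., 2014; Bauer and Nakajima, 2019). Other methods search with repeated oracle calls (Sarawagi and Gupta, 2008; Choi et al., 2016). We know of no lower bound that separates the two rescalings on these structures.

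In this paper, we ask how many constraints slack rescaling needs when arbitrary auxiliary variables are allowed. The answers, per training instance, are as follows.

| Outputs and cost | Margin rescaling | Slack rescaling with a counter | Slack rescaling, optimal size |
|---|---|---|---|
| Sequences, Hamming | $O(q^2l)$ | $O(q^2l^2)$ | $\Theta(ql^2+q^2l\min\{q,l\})$ |
| Sequences, Hamming, within $1+\epsilon$, fixed $q$ | $O(l)$ | $O(l^2)$ | $l\min\{l,\epsilon^{-1/2}\}$, up to powers of $\log l$ |
| Parse trees, $1-F_1$, fixed $q$ | $O(l^3)$ | $O(l^5)$ | $\Theta(l^5)$ |

The lower bounds are unconditional. In the exact case they hold even if convex quadratic constraints are allowed. The first upper bound comes with an inference algorithm that is faster than the counter by a factor of $q$ when $l\ge q^2$.

The lower bounds share one source. A system of inequalities $\phi_1(a)+\phi_2(b)+\phi_3(c)\ge0$, indexed by any finite set of integer solutions of $a+b+c=0$, cannot be shortened by more than a constant factor. We prove this and then locate such systems inside the slack-rescaled constraints.

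## 2 A Framework for Compact Formulations

Fix a training pair $(\mathbf x,\mathbf y^\circ)$ with a finite output space $\mathcal Y$. Write $F(\mathbf y)=\langle\mathbf w,\Psi(\mathbf x,\mathbf y)\rangle$ and $\triangle(\mathbf y)=\triangle(\mathbf y^\circ,\mathbf y)$. The slack-rescaled constraints state that $\xi\ge L(\mathbf w)$, where

$$L(\mathbf w)=\max_{\mathbf y\in\mathcal Y}H(\mathbf y;\mathbf w),\qquad H(\mathbf y;\mathbf w)=\triangle(\mathbf y)\,\big(1+F(\mathbf y)-F(\mathbf y^\circ)\big).$$

Since $\triangle(\mathbf y^\circ)=0$, we have $L\ge0$. A *score* is any function of the form $\mathbf y\mapsto\langle\mathbf w,\Psi(\mathbf x,\mathbf y)\rangle+b$. Throughout, $\triangle$ is a score with nonnegative integer values. Its *level* $k$ is $\mathcal Y_k=\{\mathbf y:\triangle(\mathbf y)=k\}$.

A *formulation of size* $N$ consists of $N$ constraints and any number of linear equations in $\mathbf w$, $\xi$ and finitely many auxiliary variables. It is *linear* if the constraints are linear inequalities. It is *conic* if they have the form $\|A(z)\|_2\le a(z)$, with $A$ and $a$ affine in the vector $z$ of all variables. A linear or convex quadratic inequality is one conic constraint.

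A formulation is *$\epsilon$-accurate* if every solution satisfies $\xi\ge L(\mathbf w)$ and every pair with $\xi\ge(1+\epsilon)L(\mathbf w)$ extends to a solution. Using such formulations changes the optimal SVM objective by a factor of at most $1+\epsilon$. A formulation is *exact* if $\epsilon=0$.

A *monotone recursion* computes a list of values, each a maximum of terms. Each term is an affine function of $\mathbf w$ plus a nonnegative combination of earlier values. The following is standard; see, for example, Hertrich and Loho (2024, Proposition 3.3).

**Proposition 1** *A monotone recursion with $N$ terms that computes $L$ gives an exact linear formulation of size $N+1$.*

**Proof** Introduce a variable for each value and require it to be at least each of its terms. Require $\xi$ to be at least the last variable. The true values satisfy these constraints whenever $\xi\ge L(\mathbf w)$, and by induction every solution dominates them. ■

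### 2.1 Label Sequence Learning

Here $\mathcal Y=\Sigma^l$ with $\Sigma=\{0,\dots,q-1\}$ and $q\ge2$, and $\triangle$ is the Hamming loss. We assume that the input features $\Phi(\mathbf x^t)$ are linearly independent, as they are for distinct observations under a Gaussian kernel. The upper bounds do not need this assumption.

The basic feature map of Altun et al. then gives the *stationary chain*, whose scores are all functions

$$\sum_t u_t(y^t)+\sum_t v(y^t,y^{t+1}).$$

Their extended map, which combines input features with label pairs, gives the *general chain*. Its scores are all functions $\sum_t v_t(y^t,y^{t+1})$. In the general chain we may rename the labels at each position, and so assume $\mathbf y^\circ=0\cdots0$.

### 2.2 Weighted Context-Free Grammars

Here $\mathcal Y$ consists of all binary trees over $l$ words with node labels in $\Sigma$. As in Taskar et al. (2004), the weight of a rule may depend on where it is applied. An *anchored rule* is a rule $\sigma\to\sigma'\sigma''$ together with its span and split point. Scores are sums of arbitrary weights over the anchored rules of a tree.

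Let $\triangle(\mathbf y)$ count the branching nodes of $\mathbf y$ whose labeled span is absent from $\mathbf y^\circ$. Every tree has $l-1$ branching nodes, so on these constituents $1-F_1=\triangle/(l-1)$. The constant factor does not affect the size of formulations.

## 3 A Lower Bound from Zero-Sum Triples

A *zero-sum set* is a finite nonempty set $\Gamma$ of triples $p=(p_1,p_2,p_3)$ of vectors in $\mathbb Z^d$ with $p_1+p_2+p_3=0$. A function on $\Gamma$ is *additive* if it has the form

$$f(p)=\phi_1(p_1)+\phi_2(p_2)+\phi_3(p_3).$$

Our main tool is a random additive function whose support is hard to cover by sets chosen in advance. The proof is in the appendix.

**Proposition 2** *For every zero-sum set $\Gamma$ there are a random additive function $f\ge0$ with all $|\phi_i|\le1$ and a random set $U\subseteq\Gamma$ with the following properties. Let $Z=\{p:f(p)=0\}$.*

*(a) $f=1/2$ on $U$, and $\Pr(p\in U)=1/1536$ for every $p\in\Gamma$.*

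*(b) For every fixed $S\subseteq\Gamma$, $\ \mathbb E\big[\,|S\cap U|\,\mathbf 1\{S\cap Z=\emptyset\}\big]\le2880$.*

*(c) For every fixed $S\subseteq\Gamma$, $\ \mathbb E\big(|S\cap U|-12|S\cap Z|\big)_+\le960(1+\ln|\Gamma|)$.*

### 3.1 Isolating a level of the cost

The product in $H$ allows a weight vector to single out one level of the cost. We use a tangent to $\xi/\triangle$, as Sarawagi and Gupta (2008) did for approximate inference.

**Lemma 3** *Let $k\ge1$ be an integer and $B\ge1$. Let $h$ be a score with $h\ge0$ on $\mathcal Y_k$, $h\ge-B$ on $\mathcal Y$ and $h(\mathbf y^\circ)\le B$. Then there are $\mathbf w$ and $\xi>0$ with $\xi\ge L(\mathbf w)$ and*

$$\xi-H(\mathbf y;\mathbf w)=\frac{\xi\,h(\mathbf y)}{Bk(k+1)}\qquad\text{for all }\mathbf y\in\mathcal Y_k.$$

**Proof** The score $G=2k-\triangle-h/(B(k+1))$ satisfies $G(\mathbf y^\circ)>0$. Choose $\mathbf w$ with $1+F(\mathbf y)-F(\mathbf y^\circ)=G(\mathbf y)/G(\mathbf y^\circ)$, and put $\xi=k^2/G(\mathbf y^\circ)$. Then

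$$G(\mathbf y^\circ)\,(\xi-H)=(\triangle-k)^2+\frac{\triangle\,h}{B(k+1)}.$$

On $\mathcal Y_k$ this is the stated identity. On a level $j\ne k$ the right side is nonnegative, because $j\le k+|j-k|\le(k+1)(j-k)^2$. ■

### 3.2 Analysis

Suppose a zero-sum set $\Gamma$ is identified with a subset of $\mathcal Y_k$, where $k\ge1$. We call $\Gamma$ *embedded* if every nonnegative additive function on $\Gamma$ extends to a score $h$ that is nonnegative on $\mathcal Y_k$. We call it *$B$-embedded* if, whenever all $|\phi_i|\le1$, this extension can be chosen to satisfy the hypotheses of Lemma 3 with the constant $B$.

The following two conditions together imply that $\Gamma$ is embedded.

- **(E1)** Every additive function on $\Gamma$ extends to a score.
- **(E2)** Some score $g$ vanishes on $\Gamma$ and is positive on $\mathcal Y_k\setminus\Gamma$.

Indeed, one adds a large multiple of $g$ to the extension.

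**Theorem 4** *There is an absolute constant $c>0$ such that:*

*(i) If $\Gamma$ is embedded, every exact conic formulation has size $N\ge c|\Gamma|$.*

*(ii) If $\Gamma$ is $B$-embedded in level $k$ and $\epsilon Bk(k+1)\le10^{-5}$, every $\epsilon$-accurate linear formulation has $N+1\ge c|\Gamma|/(1+\ln|\Gamma|)$.*

The deduction from Proposition 2 follows known lines. Part (i) uses the covering argument of Yannakakis (1991), together with the facial structure of second-order cones exploited by Fawzi (2019) and Saunderson (2020). Part (ii) is a hyperplane separation argument, as in Rothvoß (2017).

**Proof** Let $Q$ be the solution set. For $p\in\Gamma$, the affine function $s_p(z)=\xi-H(p;\mathbf w)$ is nonnegative on $Q$. Call $p$ *tight* at $z$ if $s_p(z)=0$.

(i) Write constraint $r$ as $A_r(z)\in K_r$, where $A_r$ is affine and $K_r$ is a second-order cone. The faces of $K_r$ are $\{0\}$, its boundary rays, and $K_r$ itself.

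The set $Q_p=\{z\in Q:s_p(z)=0\}$ is nonempty, by Lemma 3 with $h=0$. Choose $z_p$ in its relative interior, and let $K_{r,p}$ be the smallest face of $K_r$ containing $A_r(z_p)$. For $z\in Q$ we claim that

$$s_p(z)=0\iff A_r(z)\in K_{r,p}\ \text{ for all }r.\tag{1}$$

Put $z'=z_p+t(z_p-z)$ for small $t>0$. If $z\in Q_p$, then $z'\in Q_p$, and the definition of a face gives the right side of (1). Conversely, the right side implies $z'\in Q$, since $A_r(z_p)$ is relatively interior to $K_{r,p}$. Then $0\le s_p(z')=-t\,s_p(z)$, so $s_p(z)=0$.

For each $r$, color the distinct rays among the $K_{r,p}$ independently and uniformly with two colors. Let $S_{r,j}$ contain those $p$ for which $K_{r,p}$ is $\{0\}$ or a ray of color $j$.

Suppose $p$ is not tight at $z$. By (1) there is an $r$ with $A_r(z)\notin K_{r,p}$, and in particular $A_r(z)\neq0$. For every tight $p'$, the face $K_{r,p'}$ is either $K_r$ or the ray through $A_r(z)$. The face $K_{r,p}$ is $\{0\}$ or a different ray. Hence, with probability at least $1/2$, $p$ belongs to a set $S_{r,j}$ with no tight element.

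Now draw $f$ from Proposition 2, independently of the colors. The embedding and Lemma 3, with $B$ large enough, give a point of $Q$ whose tight elements in $\Gamma$ are exactly $Z$. No element of $U$ is tight there. Therefore

$$\frac{|\Gamma|}{2\cdot1536}\le\mathbb E\sum_{r,j}|S_{r,j}\cap U|\,\mathbf 1\{S_{r,j}\cap Z=\emptyset\}\le2N\cdot2880.$$

(ii) Write the constraints as $a_r(z)\ge0$, and put $a_0=1$. By Farkas' lemma there are fixed functions $g_r\ge0$ on $\Gamma$ with $s_p(z)=\sum_{r=0}^N a_r(z)g_r(p)$ on $Q$.

Draw $f$, extend it to $h$, and take $(\mathbf w,\xi)$ from Lemma 3. The pair $(\mathbf w,(1+\epsilon)\xi)$ extends to a point of $Q$. Rescaling its slacks gives

$$f+\eta=\sum_r\lambda_rg_r,\qquad\lambda_r\ge0,\qquad\eta=\epsilon Bk(k+1).$$

Discard the zero functions $g_r$ and normalize the others to have maximum $1$. Then $\lambda_r\le4$, since $f+\eta\le4$.

Let $T(g)=\sum_{p\in U}g(p)-12\sum_{p\in Z}g(p)$. Since $g_r=\int_0^1\mathbf 1\{g_r>t\}\,dt$,

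$$\frac{|U|}2-12\eta|\Gamma|\le T(f+\eta)\le4\sum_r\int_0^1\big(T(\mathbf 1\{g_r>t\})\big)_+\,dt.$$

Taking expectations and using (a) and (c) gives $|\Gamma|/5000\le3840(N+1)(1+\ln|\Gamma|)$. ■

The proof of (i) also applies to the cone of all $(\phi_1,\phi_2,\phi_3)$ with $f\ge0$ on $\Gamma$, taking $s_p=f(p)$. This is the statement made in the introduction. In particular, the $n^2$ inequalities $u_i+v_j\ge w_{i+j}$ of min-plus convolution have no conic formulation of size $o(n^2)$.

## 4 Exact Formulations

### 4.1 Label sequences

We first embed a zero-sum set in the stationary chain. Small values of the parameter $m$ will be needed in Section 5.

**Proposition 5** *Let $\mathbf y^\circ=0\cdots0$, and let $m$ be an integer with $1\le m\le l/4$. Level $2m$ of the stationary chain contains a $24$-embedded zero-sum set of size at least $(q-1)ml/8$.*

**Proof** A *run* $(t,t',\sigma)$ is a maximal block of positions $t+1,\dots,t'$ carrying the same nonzero label $\sigma$. The number of runs is a score:

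$$\rho(\mathbf y)=\mathbf 1\{y^1\ne0\}+\sum_t\mathbf 1\{y^{t+1}\notin\{0,y^t\}\}.$$

For any function $V$, the sum of $V(t',\sigma)-V(t,\sigma)$ over the runs is also a score, since it telescopes into single-position terms.

Put $J=\lfloor l/(2m)\rfloor-1\ge l/(8m)$ and

$$P=\bigcup_{j=1}^J\{2jm+1,\dots,(2j+1)m\}.$$

Let $\Gamma$ consist of the sequences with exactly two runs $(0,c,1)$ and $(t,t',\sigma)$, where $t\in P$, $t'\notin P$ and $c+t'-t=2m$. Identify such a sequence with the zero-sum triple

$$p_1=(c-2m,0),\qquad p_2=(-t,-\sigma),\qquad p_3=(t',\sigma).$$

We may choose $t$ in any of the $J$ intervals of $P$, $t'$ among the $m$ integers following that interval, and any $\sigma\ne0$. Thus $|\Gamma|\ge(q-1)Jm^2\ge(q-1)ml/8$.

Consider the integer-valued score

$$g=\sum_{\text{runs}}\big(2+\mathbf 1\{t\notin P\}-\mathbf 1\{t'\notin P\}\big)-3+4\cdot\mathbf 1\{y^1\ne1\}+4\cdot\mathbf 1\{y^{2m}\ne0\}.$$

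Each run contributes at least $1$, with equality exactly when $t\in P$ and $t'\notin P$. Hence $g\ge\rho-3\ge-3$, and $g\ge1$ unless $y^1=1$ and $y^{2m}=0$.

If a sequence in $\mathcal Y_{2m}$ has $y^1=1$ and $y^{2m}=0$, its first run is $(0,c,1)$ with $c<2m$. That run contributes $2$, and there must be another run. It follows that $g=0$ on $\Gamma$ and $g\ge1$ on $\mathcal Y_{2m}\setminus\Gamma$.

Given a nonnegative additive $f$ with $|\phi_i|\le1$, define

- $V(c,1)=\phi_1(c-2m,0)$ for $1\le c<2m$;
- $V(t,\sigma)=-\phi_2(-t,-\sigma)$ for $t\in P$;
- $V(t',\sigma)=\phi_3(t',\sigma)$ for $t'>2m$ outside $P$.

Set $V=0$ wherever this leaves it undefined, and put

$$h=8g+\sum_{\text{runs}}\big(V(t',\sigma)-V(t,\sigma)\big).$$

Then $h=f$ on $\Gamma$ and $h(\mathbf y^\circ)=8$. Everywhere, $h\ge8g-2\rho\ge6g-6$. This gives $h\ge-24$ on $\mathcal Y$ and $h\ge0$ on $\mathcal Y_{2m}\setminus\Gamma$. ■

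**Theorem 6** *For the general chain with $q\ge2$, $l\ge12$ and any $\mathbf y^\circ$, the minimum size of an exact formulation, linear or conic, is*

$$\Theta\big(ql^2+q^2l\min\{q,l\}\big).$$

*For the stationary chain with $\mathbf y^\circ=0\cdots0$ it is $\Omega(ql^2)$, and this is tight when $l\ge q^2$.*

**Proof** *Lower bounds.* Proposition 5 with $m=\lfloor l/4\rfloor$ and Theorem 4(i) give $\Omega(ql^2)$ for both chains. It remains to obtain the second term for the general chain, and we may assume $q\ge5$.

Put $n=\lfloor(q-1)/4\rfloor$ and $m=\min\{n,\lfloor l/4\rfloor\}$. Choose distinct nonzero labels $a_s,d_s$ for $1\le s\le m$ and $b_i,c_i$ for $1\le i\le n$. Consider all sequences

$$0^{s}\ a_s\cdots a_s\ b_i\ c_j\ d_{s'}\cdots d_{s'}\ 0^{\,m+1-s'},\tag{2}$$

where $b_i$ stands at a position $t$ with $m+2\le t\le l-m-2$.

Let $g$ count the transitions of a sequence that occur at their position in no sequence (2). This is a score. A sequence with $g=0$ must start with $0$ and pass through labels of types $a,b,c,d$ in order. It can enter $a_s$ only at position $s+1$ and leave $d_{s'}$ only after position $l-m-1+s'$. So $g$ vanishes exactly on the sequences (2).

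Let $\Gamma$ be those in level $l-m-1$, which means $s=s'$. Then (E2) holds. Identify them with the zero-sum triples

$$p_1=(t,s,-i,0),\qquad p_2=(t,0,i,-j),\qquad p_3=(-2t,-s',0,j).$$

These vectors are determined, respectively, by the unique transitions of types $ab$, $bc$ and $cd$ and their positions. This gives (E1). Finally,

$$|\Gamma|=(l-2m-3)\,mn^2=\Omega(q^2l\min\{q,l\}).$$

*Upper bounds.* The Viterbi recursion with an error counter is monotone and has $O(q^2l^2)$ terms. By Proposition 1, it suffices to give another monotone recursion with $O(ql^2+q^3l)$ terms. We count correct labels, so that the counter changes at only one of the $q$ nodes of each layer.

Take the trellis with nodes $(t,\sigma)$, a source and a sink. *Mark* the source, the sink, the $l$ correct nodes, and every node whose layer $t$ is divisible by $q$. There are at most $2l+2$ marked nodes.

For marked $u$ and $v$, let $W(u,v)$ be the best score of a path from $u$ to $v$ with no marked interior node. Such a path has at most $q$ edges, and from each $u$ there are $O(q)$ possible endpoints. One Viterbi pass from each $u$ computes all these values with $O(q^3l)$ terms in total.

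Let $M(v,j)$ be the best score of a path from the source to a marked node $v$ that visits $j$ correct nodes. Starting from $M(\text{source},0)=0$ and omitting indices for which no path exists, we have

$$M(v,j)=\max_u\big[M(u,j-\mathbf 1\{v\text{ is correct}\})+W(u,v)\big],$$

$$L(\mathbf w)=\max_j\,(l-j)\big(1+M(\text{sink},j)-F(\mathbf y^\circ)\big).$$

These recursions are monotone and have $O(ql^2)$ terms. ■

### 4.2 Parse trees

**Theorem 7** *For fixed $q\ge2$, the minimum size of an exact formulation for parsing, linear or conic, is $\Theta(l^5)$ in the worst case over $\mathbf y^\circ$.*

**Proof** The CKY recursion with an error counter has $O(l^5)$ terms, indexed by three positions and two counts. Proposition 1 gives the upper bound.

For the lower bound, put $n=\lfloor(l-2)/12\rfloor$ and cut the sentence into $6n+1$ *tokens* of at least two words each. Let $\mathbf y^\circ$ be any tree with all labels $0$ in which every token is a constituent.

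Number the token boundaries $0,\dots,6n+1$. For $1\le j\le6$, let *zone* $j$ be $\{(j-1)n+1,\dots,jn\}$. Zones $0$ and $7$ are $\{0\}$ and $\{6n+1\}$. Choose one boundary $t_j$ in each zone, and let $I_j$ be the segment from $t_{j-1}$ to $t_j$. Build a tree as follows.

- Bracket the segments as $\big(I_1\,((((I_2I_3)(I_4I_5))\,I_6)\,I_7)\big)$.
- Join the tokens of each segment by a right-branching tree.
- Inside each token, copy $\mathbf y^\circ$, but label the root of the token $1$ if its segment has odd index.
- Label all nodes above the tokens $1$.

Let $g$ count the anchored rules of a tree that occur in no tree of this family. We claim that $g$ vanishes only on the family.

The six nodes that join segments have endpoints in the zone pairs

$$(0,7),\ (1,7),\ (1,6),\ (1,5),\ (1,3),\ (3,5).$$

All other nodes above the tokens have endpoints in equal or adjacent zones. Thus the span of a node determines its role. Reading a tree with $g=0$ from the root, the six joining rules choose $t_1,t_6,t_5,t_3,t_2,t_4$ in their zones. Every remaining node has only one available rule, because the zone of a segment's right endpoint determines the labels of its tokens. This proves the claim.

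On the family,

$$\triangle=12n+1-(t_2-t_1)-(t_4-t_3)-(t_6-t_5).$$

Let $\Gamma$ be its intersection with level $9n+1$, so that (E2) holds. Identify its trees with the zero-sum triples

$$p_1=(t_1,-t_3,0,\ t_2-t_1),\quad p_2=(0,t_3,-t_5,\ t_4-t_3),\quad p_3=(-t_1,0,t_5,\ t_6-t_5-3n).$$

These vectors are determined by the anchored rules at the zone pairs $(1,3)$, $(3,5)$ and $(1,6)$, respectively. This gives (E1).

Write $t_j=(j-1)n+o_j$ with $1\le o_j\le n$. Membership in $\Gamma$ means $o_1+o_3+o_5=o_2+o_4+o_6$. Each side takes at most $3n$ values, so Cauchy–Schwarz gives $|\Gamma|\ge n^5/3$. Apply Theorem 4(i). ■

### 4.3 Finding the most violated constraint

By Proposition 1, no monotone recursion computes $L$ within a constant factor of the cost of the Viterbi or CKY algorithm.

The Hamming recursion of Altun et al. (2007, Section 1.4.1) is not monotone. For each position and label it keeps the single prefix with the largest product of cost and score. It is also not exact. Take $\mathbf y^\circ=000$, let label $1$ score $-2,1,10$ at the three positions, and let all other potentials vanish. The recursion discards the prefix $11$ in favor of $01$ and returns $011$, with $H=24$. The output $111$ has $H=30$.

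Our lower bounds do not restrict general algorithms. Alman and Vassilevska Williams (2026) compute the min-plus convolution of polynomially bounded integer sequences of length $n$ in time $O(n^{2-\gamma})$, for some $\gamma>0$. Combining the two halves of a chain takes $O(q^3)$ such convolutions. For fixed $q$ and polynomially bounded integer potentials, divide and conquer therefore evaluates $L$ in time polynomially smaller than the size of any exact formulation.

## 5 Alternative Formulations

The squared-slack SVM uses $\sqrt\triangle$ in place of $\triangle$ in $H$. Theorems 6 and 7 hold for it as well. In the upper bounds only the final coefficients change. In Lemma 3, take $G=3k-\triangle-\gamma h$ for small $\gamma>0$ and $\xi=2k^{3/2}/G(\mathbf y^\circ)$. The identity

$$2k^{3/2}-\sqrt j\,(3k-j)=(\sqrt j-\sqrt k)^2(\sqrt j+2\sqrt k)$$

shows that all constraints hold, with slack proportional to $h$ on level $k$. This is all that Theorem 4(i) uses.

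We now return to linear slacks and allow a relative error. The size then grows only with the square root of the precision.

**Theorem 8** *Fix $q\ge2$ and let $0<\epsilon\le1$. Both chains have $\epsilon$-accurate linear formulations of size*

$$O\big(\min\{l^2,\ l\,\epsilon^{-1/2}\log^5l\}\big).$$

*If $\epsilon\le10^{-8}$ and $\mathbf y^\circ=0\cdots0$, every such formulation has size $\Omega\big(l\min\{l,\epsilon^{-1/2}\}/\log l\big)$.*

**Proof** For the lower bound, use Proposition 5 with $m=\lfloor\min\{l/4,\ 10^{-4}\epsilon^{-1/2}\}\rfloor$. Then $24\epsilon\cdot2m(2m+1)\le144\epsilon m^2<10^{-5}$, so Theorem 4(ii) applies. The upper bound $O(l^2)$ is in Theorem 6.

For the remaining bound, we replace short stretches of the count tables by concave majorants. Concave sequences can be convolved by sorting their increments, and we encode sorting with the relaxed comparators of Goemans (2015).

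*Construction.* Split $[1,l]$ recursively into two halves that share their midpoint, down to segments $[r,r+1]$. The depth is at most $D=\lceil\log_2l\rceil$. A labeling of $[r,s]$ has score $\sum_{t=r}^{s-1}v_t(y^t,y^{t+1})$. Its *count* is the number of errors strictly between $r$ and $s$.

Introduce a variable $T_{rs}(\sigma,\sigma',c)$ for each segment, each pair of end labels and each count $0\le c\le s-r-1$. Set $T_{r,r+1}(\sigma,\sigma',0)=v_r(\sigma,\sigma')$.

Put $\delta=\sqrt\epsilon/(2D)$. Partition the counts into *blocks*, namely $\{0\}$ and the sets of integers in the intervals $[(1+\delta)^i,(1+\delta)^{i+1})$. There are $O(\epsilon^{-1/2}\log^2l)$ blocks.

Consider a segment $[r,s]$ with midpoint $t$, labels $\sigma,\tau,\sigma'$ at $r,t,s$, and blocks $A,A'$ of counts for the two halves. Let $a_0,a_0'$ be the least elements of the blocks. Let $e=1$ if $\tau$ is wrong and $e=0$ otherwise. For each such choice, introduce variables

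$$\hat u(a)\ge T_{rt}(\sigma,\tau,a)\quad(a\in A),\qquad\hat u'(a')\ge T_{ts}(\tau,\sigma',a')\quad(a'\in A').$$

Feed the $n=|A|+|A'|-2$ successive increments of $\hat u$ and $\hat u'$ into a sorting network with $O(n\log^2n)$ comparators (Batcher, 1968). Replace each comparator $(x,x')\mapsto(z,z')$ by the constraints $z+z'=x+x'$, $z\ge x$ and $z\ge x'$. Require the outputs to satisfy $z_1\ge\dots\ge z_n$ and

$$T_{rs}(\sigma,\sigma',a_0+a_0'+e+j)\ge\hat u(a_0)+\hat u'(a_0')+z_1+\dots+z_j\qquad(0\le j\le n).\tag{3}$$

Finally, with $k$ equal to $c$ plus the number of wrong end labels, require

$$\xi\ge k\big(1+T_{1l}(\sigma,\sigma',c)-F(\mathbf y^\circ)\big).\tag{4}$$

Over all pairs of blocks, $|A|+|A'|$ sums to $O((s-r)\epsilon^{-1/2}\log^2l)$. The networks and the depth contribute a further factor $O(\log^3l)$, which gives the stated size.

*Every solution has $\xi\ge L(\mathbf w)$.* The inputs of a relaxed comparator are a convex combination of $(z,z')$ and $(z',z)$. So the inputs of a network are a convex combination of permutations of its outputs, and any $j$ increments sum to at most $z_1+\dots+z_j$. Thus (3) implies

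$$T_{rs}(\sigma,\sigma',a+a'+e)\ge T_{rt}(\sigma,\tau,a)+T_{ts}(\tau,\sigma',a').$$

By induction, each $T$ is at least the score of every labeling with its end labels and count. Now (4) gives $\xi\ge L(\mathbf w)$.

*Every pair with $\xi\ge(1+\epsilon)L(\mathbf w)$ extends.* Work upward from the shortest segments. Take $\hat u,\hat u'$ to be the least concave majorants on their blocks, sort exactly, and set each $T$ to its largest lower bound in (3).

Concave sequences have nonincreasing increments. So the right side of (3) equals $\hat u(a)+\hat u'(a')$ for some $a+a'=a_0+a_0'+j$. Moreover, $\hat u(a)$ is the expectation of $T_{rt}(\sigma,\tau,\tilde a)$ for a random $\tilde a\in A$ with mean $a$, and likewise for $\hat u'$.

By induction, at height $i$ the value $T_{rs}(\sigma,\sigma',c)$ is the expected score of a random labeling with end labels $\sigma,\sigma'$. The count of this labeling has mean $c$ and is always within a factor $(1+\delta)^i$ of $c$.

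Constraint (4) is immediate for $k=0$. For $k\ge1$ we have a random $\mathbf y$ for which $X=\triangle(\mathbf y)/k$ has mean $1$ and lies within a factor $(1+\delta)^D\le1+\sqrt\epsilon$ of $1$. Hence $X+1/X-2\le\epsilon$, and $\mathbb E[1/X]\le1+\epsilon$. Since $1+F(\mathbf y)-F(\mathbf y^\circ)\le L(\mathbf w)/\triangle(\mathbf y)$, the right side of (4) is at most

$$L(\mathbf w)\,\mathbb E[1/X]\le(1+\epsilon)L(\mathbf w).\qquad■$$

## 6 Conclusions

For a fixed label set, exact slack rescaling needs a factor $l$ more constraints than margin rescaling on sequences, and a factor $l^2$ more on parse trees. Neither auxiliary variables nor convex quadratic constraints remove these factors. On sequences, a relative error $\epsilon$ lowers the factor to $\min\{l,\epsilon^{-1/2}\}$, up to logarithms.

We have not optimized the constants, so the lower bounds are asymptotic statements. They concern formulations valid for all weight vectors, and do not bound the working set of a particular training run. We have not determined the optimal size for parsing with position-independent rule weights, or for the $F_1$ cost on sequences.

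## A Proof of Proposition 2

The construction nests two independent copies of the fractional-part function behind Gomory's cuts (Gomory, 1969). Its arguments are randomized as in almost-additive hashing (Dietzfelbinger, 1996).

Choose $\theta\in[0,1)^d$ and $\alpha_1,\alpha_2\in[0,1)$ independently and uniformly, and put $\alpha_3=-\alpha_1-\alpha_2$. For $a\in\mathbb Z^d$, let $X_i(a)$ be the fractional part of $\langle\theta,a\rangle+\alpha_i$. We use three facts.

- For fixed $i$, the variables $X_i(a)$ are uniform and pairwise independent. This holds because $\langle\theta,a-b\rangle$ is uniform modulo $1$ for $a\ne b$.
- For $i\ne j$ and fixed $a$, the variable $X_i(a)$ is independent of the whole family $X_j(\cdot)$. This holds because any two of the $\alpha_i$ are independent and uniform modulo $1$.
- For $p\in\Gamma$, the sum $\sum_iX_i(p_i)$ is almost surely $1$ or $2$.

Let $X'$ be an independent copy of $X$. Put $\delta=1/24$. Call a number in $[0,1)$ *near* if its distance to the integers is less than $\delta$, and *far* if that distance is at least $2\delta$. Define

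$$\phi_i(a)=\begin{cases}X_i(a)-\frac13&\text{if }X_i(a)\text{ is far},\\[2pt]\frac12\big(X_i'(a)-\frac13\big)&\text{if }X_i(a)\text{ is near},\\[2pt]1&\text{otherwise.}\end{cases}$$

All values lie in $[-1/3,1]$. To see that $f\ge0$, consider the three numbers $X_i(p_i)$.

- If one is neither near nor far, then $f(p)\ge1/3$.
- If all are far, then $f(p)=\sum_iX_i(p_i)-1\in\{0,1\}$.
- If all are near, then $f(p)=\frac12\big(\sum_iX_i'(p_i)-1\big)\in\{0,\frac12\}$.
- If one is near and two are far, the sum of the far numbers is at least $4\delta$ and within $\delta$ of an integer. It therefore exceeds $1-\delta$, and $f(p)>1-\delta-\frac23-\frac16>0$.

There is no other case, since two near numbers prevent the third from being far.

Let $C$ be the set of $p$ for which all three numbers are near. Define

$$\begin{aligned}
Z_{\rm out}&=\{p:\text{all }X_i(p_i)\text{ are far and }\textstyle\sum_iX_i(p_i)=1\},\\
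Z_{\rm in}&=\{p\in C:\textstyle\sum_iX_i'(p_i)=1\},\\
U&=\{p\in C:\textstyle\sum_iX_i'(p_i)=2\text{ and all }X_i'(p_i)\le5/6\}.
\end{aligned}$$

Both $Z_{\rm out}$ and $Z_{\rm in}$ lie in $Z$, and $f=1/2$ on $U$. The event $p\in C$ is a hexagon of area $3\delta^2=1/192$ in the torus of pairs $(X_1(p_1),X_2(p_2))$. The condition on $X'$ in $U$ is a triangle of area $1/8$. This proves (a).

A *line* is a set $\{p\in\Gamma:p_i=a\}$. Distinct elements of a line differ in both other coordinates. For $R\subseteq\Gamma$, write $e(R)=(|R\cap U|-12|R\cap Z_{\rm in}|)_+$.

**Lemma 9** *Let $R\subseteq\Gamma$ be fixed and nonempty.*

*(i) If every line contains at most $\mu$ elements of $R$, then $\Pr(|R\cap Z_{\rm out}|<|R|/8)\le48\mu/|R|$.*

*(ii) If $R$ lies in one line, then $\mathbb E[e(R)\mid X]\le20$.*

**Proof** (i) Put $\psi(x)=x+\mathbf 1\{x<2\delta\}$. Almost surely,

$$\mathbf 1\{p\in Z_{\rm out}\}\ge2-\sum_i\psi(X_i(p_i)).\tag{A.1}$$

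Indeed, the right side is an integer at most $1$. It equals $1$ only if the three numbers are at least $2\delta$ and sum to $1$, in which case all are far.

For uniform $x$, the variable $\psi(x)$ is uniform on $[2\delta,1+2\delta)$, with mean $7/12$ and variance $1/12$. So the right side of (A.1), summed over $R$, has mean $|R|/4$.

For fixed $i$, group the elements of $R$ by $p_i$. Pairwise independence shows that $\sum_{p\in R}\psi(X_i(p_i))$ has variance at most $\mu|R|/12$. The sum over the three values of $i$ has variance at most nine times this. Chebyshev's inequality gives (i).

(ii) Let the line be $p_i=a$. Condition on $X$ and on $X_i'(a)=u$, and put $s=|R\cap C|$. If $s=0$ or $u>5/6$, then $e(R)=0$.

Otherwise choose $j\ne i$. Up to a null event, an element $p\in R\cap C$ lies in $Z_{\rm in}$ exactly when $X_j'(p_j)<1-u$. These $s$ events are pairwise independent, each with probability $\pi=1-u\ge1/6$.

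We have $e(R)\le s$, and $e(R)>0$ requires fewer than $s/12\le\pi s/2$ of the events to occur. By Chebyshev's inequality this has probability at most $4(1-\pi)/(\pi s)\le20/s$. ■

**Proof of (b).** Let $S$ be nonempty, and choose a maximal subset $M\subseteq S$ with no two elements on a line. The lines through $M$ cover $S$. So $S$ splits into at most $3|M|$ parts $S_j$, each within a line. We have

$$|S\cap U|\,\mathbf 1\{S\cap Z=\emptyset\}\le\mathbf 1\{M\cap Z_{\rm out}=\emptyset\}\sum_je(S_j).$$

The event on the right depends only on $X$, and has probability at most $48/|M|$ by Lemma 9(i). By Lemma 9(ii), the expectation is at most $(48/|M|)\cdot3|M|\cdot20=2880$.

**Proof of (c).** Put $R_1=S$. While $R_j$ is nonempty, let $S_j$ be a largest intersection of $R_j$ with a line, and put $R_{j+1}=R_j\setminus S_j$. Let $\mathcal A_j$ be the event $|R_j\cap Z_{\rm out}|<|R_j|/8$.

If $\mathcal A_j$ fails, then $|R_j\cap U|\le12|R_j\cap Z|$. Splitting $S$ at the first such index, if there is one, gives

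$$\big(|S\cap U|-12|S\cap Z|\big)_+\le\sum_j\mathbf 1_{\mathcal A_j}\,e(S_j).$$

Each $\mathcal A_j$ depends only on $X$. By Lemma 9, the expectation is at most

$$960\sum_j\frac{|S_j|}{|R_j|}\le960\sum_{i=1}^{|S|}\frac1i\le960(1+\ln|\Gamma|).\qquad■$$

## References

J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

Y. Altun, T. Hofmann, and I. Tsochantaridis. SVM learning for interdependent and structured output spaces. In *Predicting Structured Data*. MIT Press, 2007.

K. E. Batcher. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*, 1968.

A. Bauer, N. Görnitz, F. Biegler, K.-R. Müller, and M. Kloft. Efficient algorithms for exact inference in sequence labeling SVMs. *IEEE Transactions on Neural Networks and Learning Systems*, 2014.

A. Bauer and S. Nakajima. Polynomial-time exact MAP inference on discrete models with global dependencies. arXiv:1912.12090, 2019.

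H. Choi, O. Meshi, and N. Srebro. Fast and scalable structural SVM with slack rescaling. In *AISTATS*, 2016.

M. Dietzfelbinger. Universal hashing and k-wise independent random variables via integer arithmetic without primes. In *STACS*, 1996.

H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, 2019.

M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 2015.

R. E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications*, 1969.

C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

T. Rothvoß. The matching polytope has exponential extension complexity. *Journal of the ACM*, 2017.

S. Sarawagi and R. Gupta. Accurate max-margin training for structured output spaces. In *ICML*, 2008.

J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization*, 2020.

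B. Taskar, C. Guestrin, and D. Koller. Max-margin Markov networks. In *NIPS*, 2003.

B. Taskar, D. Klein, M. Collins, D. Koller, and C. Manning. Max-margin parsing. In *EMNLP*, 2004.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 1991.
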